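# Agnostic learning without utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning from comparisons usually postulate a utility that adds up across contexts. Under this postulate, Bhatia, Bartlett, Dragan and Steinhardt showed that comparisons involving $k$ contexts give excess risk $\Theta(1/k)$. We show that the postulate can be dropped. Our expert is only required to be transitive and to have well-defined answers to $k$-comparisons. Such an expert may have no additive utility. We prove that some additive utility nevertheless ranks every pair of decision functions correctly, up to changing an $O(1/k)$ fraction of their decisions. The constant depends on neither the number of contexts nor the number of decisions, and the rate is optimal.

This is a finite counterpart of the Debreu–Gorman theorem, with no continuity, solvability or higher cancellation axioms. It implies a von Neumann–Morgenstern theorem with error $O(1/k)$ for lotteries whose probabilities are multiples of $1/k$. In a large population, a suitable utility can be elicited with polynomially many queries, of which only $O(k|\mathcal Y|\log k)$ involve more than two contexts, where $\mathcal Y$ is the set of decisions.

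## 1 Introduction

A learner with a misspecified class of decision functions must choose which mistakes to make. Bhatia, Bartlett, Dragan and Steinhardt [BBDS21] proposed to guide this choice by *$k$-comparisons*, in which an expert sees two ways of deciding $k$ contexts and names the better one. They proved that the resulting excess risk is of order $1/k$, for an arbitrary bounded utility.

One structural assumption remains in their framework. The expert must answer by adding real numbers, one for each context, and the same sum must govern her opinion of entire decision functions. Both the algorithm and the notion of risk depend on this. Yet comparisons were introduced precisely because people have trouble supplying such numbers.

Much less is needed for a $k$-comparison to make sense. The expert must be able to rank the two options without being told what happens in the contexts that are not shown. We call a transitive expert with this ability *$k$-rational*, and we ask whether such an expert can be learned from.

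On a continuum, classical results derive additive utilities from axioms of this kind [vNM53, Deb60, Gor68]. Their proofs adjust a probability or a divisible good until the expert is exactly indifferent. Finite decision sets allow no such adjustment, and the conclusions fail. Kraft, Pratt and Seidenberg [KPS59] gave an order on five binary contexts that is $5$-rational and has no additive representation. Moreover, $k$-rationality imposes no independence condition on larger comparisons, so the expert's exchange rates can drift as many decisions change.

We show that these two failures together cost only $O(1/k)$. This is the order of the error that $k$-comparisons leave even when a utility exists.

**Our contributions.** Theorem 1 constructs, for every $k$-rational expert, an additive utility that is correct up to an $O(1/k)$ fraction of the decisions. Maximizing it is therefore nearly optimal over every decision class at once. Theorem 2 shows that the rate cannot be improved. Corollary 1 gives the expected utility theorem at granularity $1/k$. Theorem 3 gives a query-efficient learner for arbitrary finite decision sets, which never repeats a context within a query.

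**Paper organization.** Section 2 defines the model and Section 3 summarizes the results. Section 4 proves the representation theorem and its optimality, and Section 5 presents the learner. Further related work and the proofs of the lemmas are in the appendices.

## 2 Problem formulation

Let $\mathcal X$ be a population of $N$ equally likely contexts and let $\mathcal Y$ be a finite set of decisions. Unequal rational probabilities can be modeled by duplicating contexts. The expert has a reflexive and transitive relation $\succeq$ on decision functions $f:\mathcal X\to\mathcal Y$. It need not be complete. Throughout, $1\le k\le N$ and logarithms are to base 2.

**Comparison oracle.** The expert is *$k$-rational* if, whenever $f$ and $g$ agree outside a set $S$ of at most $k$ contexts,

1. $f\succeq g$ or $g\succeq f$, and
2. whether $f\succeq g$ depends only on $f|_S$ and $g|_S$.

The oracle $\mathcal O_k$ receives $(S,f|_S,g|_S)$ and reports whether $f\succeq g$. The two conditions say exactly that this oracle is well defined. The random noise of [BBDS21] can be removed by repetition and majority vote, so we take the answers to be exact.

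Each context $x$ has a best decision $\top_x$ and a worst decision $\bot_x$. For $W\subseteq\mathcal X$, let $f^{W+}$ and $f^{W-}$ be obtained from $f$ by taking the best and the worst decisions, respectively, on $W$.

**Problem statement.** In the absence of a utility, we measure error by the fraction of decisions that must change before the expert's objection disappears:
$$
\mathsf{gap}(g,f):=\min\Big\{\frac{|W|}{N}: g^{W+}\succeq f^{W-}\Big\},\qquad 
\mathsf{err}(g,\mathcal F):=\max_{f\in\mathcal F}\mathsf{gap}(g,f).
$$
Given a class $\mathcal F$, the learner seeks $g\in\mathcal F$ with small $\mathsf{err}(g,\mathcal F)$.

Write $U(f;u):=\frac1N\sum_x u(x,f(x))$. If the expert does rank by $U(\cdot\,;u^*)$ for some $u^*$ with values in $[0,1]$, then
$$
U(f;u^*)-U(g;u^*)\le 2\,\mathsf{gap}(g,f). \tag{1}
$$
A bound on our error therefore implies a bound on the usual excess risk.

## 3 Main results

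### 3.1 Existence of a utility (Section 4)

**Theorem (informal).** *Every $k$-rational expert agrees with an additive utility up to $O(N/k)$ decisions, and some $k$-rational experts require $\Omega(N/k)$.*

For $k=N$, the hypothesis is that $\succeq$ is a separable weak order on a finite product. The theorem then says that *every such order is additive up to a bounded number of coordinates*.

The proof builds a measuring scale from the expert's own comparisons. Its readings are additive up to a bounded error, and a stability argument places them within $O(\log|\mathcal Y|)$ of an additive function. That logarithm is unavoidable for nearly additive functions in general. To remove it, we use the fact that the expert also ranks changes that are too small for the scale to register. We group similar decisions, find one context that supplies a finer unit for changes within groups, and recurse. The whole error at the finer level is absorbed by one unit of the coarser level.

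### 3.2 Query-efficient learning (Section 5)

For large $N$, we elicit a bounded utility $\hat u$ with $\tilde O(k^2|\mathcal Y|^3)$ queries. Only $O(k|\mathcal Y|\log k)$ of them have order greater than two. Afterwards $\hat u$ can be evaluated at any new context by comparisons of order at most two. For a finite class $\mathcal F$, maximizing $\hat u$ on $O(k^2\log|\mathcal F|)$ fresh contexts gives error $O(1/k)$.

Our constants are universal but large, and we have not optimized them.

## 4 Additive utilities from $k$-comparisons

**Theorem 1 (Representation).** *There is a universal constant $C$ with the following property. For every $k$-rational expert there are a set $W\subseteq\mathcal X$ with $|W|\le CN/k$ and a function $u:\mathcal X\times\mathcal Y\to\mathbb R$, vanishing on $W\times\mathcal Y$, such that for all $f,g$,*
$$
U(g;u)\ge U(f;u)\quad\Longrightarrow\quad g^{W+}\succeq f^{W-}.
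$$
*Both $W$ and $u$ are determined by the answers of $\mathcal O_k$. In particular, for every class $\mathcal F$, any maximizer $g$ of $U(\cdot\,;u)$ over $\mathcal F$ has $\mathsf{err}(g,\mathcal F)\le C/k$.*

A single set $W$ serves for all pairs. It consists of the contexts in which the most is at stake. By (1) and the two-point example of [BBDS21, Section 4.2], no learner can improve on the rate $1/k$, even for experts who have utilities.

Those authors interpret their oracle as comparing lotteries of granularity $1/k$. Theorem 1 shows that the usual axioms, imposed only at this granularity, already produce a utility. Call a distribution on $\mathcal Y$ a *$k$-lottery* if its probabilities are multiples of $1/k$.

**Corollary 1 (Expected utility on a grid).** *Let $\succeq$ be a complete and transitive relation on $k$-lotteries that is not total indifference. Suppose that the ranking of two lotteries is unchanged when a mass $1/k$ that they share is moved, in both, to another outcome. Then there is $v:\mathcal Y\to[0,1]$, with minimum $0$ and maximum $1$, such that*
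$$
\mathbb E_p[v]-\mathbb E_{p'}[v]>C'/k\quad\Longrightarrow\quad p\succ p',
$$
*where $C'$ is a universal constant.*

The proofs of the corollary and of Lemmas 1–6 are in Appendix B. In Sections 4.1–4.4, the decision set may depend on the context.

### 4.1 Trades and prices

A *move* $a-b$ at a context replaces decision $b$ by decision $a$. It is *null* if $a=b$. A *trade* is a collection of moves at distinct contexts, and its *support* is the set of contexts with non-null moves. We identify trades that differ only in null moves. For $a,b\in\mathcal Y^S$, we write $a-b$ for the corresponding trade and put
$$-(a-b):=b-a,\qquad u(a-b):=\sum_{x\in S}\big(u(x,a_x)-u(x,b_x)\big).$$
If the support has size at most $k$, then $a-b\ge0$ means that the expert weakly prefers $a$ to $b$.

Trades $t,t'$ are *composable* if $t=a-b$ and $t'=b-c$ for some $a,b,c$. In that case $t+t':=a-c$. We only ever add composable trades. Two trades are composable, in particular, if at each context their moves are opposite or one of them is null. If their supports cover at most $k$ contexts, transitivity gives
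$$
t\ge0,\ t'\ge0\quad\Longrightarrow\quad t+t'\ge0,
$$
with strict inequality if either hypothesis is strict. For disjoint supports, $t\ge t'$ means $t-t'\ge0$. Two moves at the same context cannot in general be compared.

A *frame* is a set $I$ of contexts together with a partition of the decisions at each $x\in I$ into *cells*. A trade on $I$ is *admissible* if each of its moves stays within a cell.

Suppose $\min(\omega,|I|)\le k$. A *price of width $\omega$* assigns a number $P(t)\ge0$ to each admissible trade with support of size at most $\omega$, so that:

- **(P1)** $P(t)=0$ if $t\le0$.
- **(P2)** $P(t+t')\le P(t)+P(t')$ for composable trades whose supports cover at most $\omega$ contexts.
- **(P3)** $P(e)\le1$ for every admissible move $e$.

When $|I|\le k$ and no width is mentioned, the width is unlimited.

The main example counts the contexts needed as compensation. The *range* of $x$ is the move $r_x:=\top_x-\bot_x$. For $k\ge3$ the ranges are weakly ordered, and $r_x\le r_{x'}$ implies $e\le r_{x'}$ for every move $e$ at $x$. Let $h\ge1$ be an integer with $7h\le k$. Let $V$ be disjoint from $I$, with $r_x\le r_{x'}$ for all $x\in I$ and $x'\in V$. Define $P_V(t)$ as the least integer $c\ge0$ such that
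$$
t\le\sum_{x\in T}r_x\quad\text{for every }T\subseteq V\text{ with }|T|=c\text{ and }|T|\le h. \tag{2}
$$
The condition is vacuous for large $c$, so the minimum exists. This is a price of width $6h$ on the frame with one cell per context. For (P2), split $T$ into sets of sizes $P_V(t)$ and $P_V(t')$.

### 4.2 Measuring trades

Fix a frame and a price $P$ of width $6h$. A *ruler* is a sequence $e_1,e_2,\dots$ of admissible moves at distinct contexts, with $e_s\ge0$ for all $s$ and $e_s\ge e_{s'}$ for $s<s'$. Its indices are divided into $q\ge4$ *classes* by their residues modulo $q$, and each class has size at most $h$. A set of contexts *meets* a class if it contains the context of one of the moves of that class. A trade meets a class if its support does.

For $\alpha\in[0,1]$, let $B_j(\alpha)$ be the trade that contains the $i$-th move of class $j$ exactly when $\lfloor i\alpha\rfloor>\lfloor(i-1)\alpha\rfloor$. It takes an evenly spread fraction $\alpha$ of the class. Put $B_j(-\alpha):=-B_j(\alpha)$.

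Let $t$ be an admissible trade with support of size at most $h$ that meets at most one class. A *reading* of $t$ is a number $\alpha\in[-1,1]$ such that, for some class $j$ that $t$ does not meet,
$$
P(t-B_j(\alpha))\le1\quad\text{and}\quad P(B_j(\alpha)-t)\le1.
$$
Such a trade $t$ is *readable* if it has a reading.

**Lemma 1 (Existence of readings).**

*(a) If $t$ and $j$ are as above and $P(\pm t-B_j(1))\le1$ for both signs, then $t$ is readable. A reading can be found by bisection, using $O(\log 2h)$ comparisons with the trades $B_j(\cdot)$.*

*(b) If $q\ge4$ and $|I|\le qh$, there are a ruler with $q$ classes and a partition of $I$ into at most $2q$ parts with the following properties. Each part has size at most $h$ and meets at most one class. Every admissible trade within a part is readable.*

Choose a reading $\alpha(t)$ for each readable trade, in any way such that $\alpha(-t)=-\alpha(t)$. Define
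$$
\tau:=\sup\{\beta\in[0,1]:P(B_j(\beta))\le23\text{ for some }j\},\qquad \varphi(t):=\frac{\alpha(t)}{3\tau}.
$$
Here $\tau>0$, because $B_j(\beta)=0$ for $0\le\beta<1/h$.

**Lemma 2 (Readings are nearly additive).** *Let $t,t'$ be readable.*

*(a) If they are composable, together meet at most one class, and $t+t'$ is readable, then $|\varphi(t+t')-\varphi(t)-\varphi(t')|\le1$.*

*(b) If their supports are disjoint and $P(t+t')\le1$, then $\varphi(t)+\varphi(t')\le1$.*

*(c) If their supports are disjoint, then $P(t+t')\le200\big(1+\max\{0,\varphi(t)+\varphi(t')\}\big)$.*

Taking $t'=0$ in (b) shows that $|\varphi(e)|\le1$ for every readable move $e$. The next lemma passes from short trades to long ones.

**Lemma 3 (Splitting).** *Let the support of a trade $t$ be divided into at most $r$ parts, and let $E\ge1$ and $s\ge0$. Let $c_x\in[-2E,2E]$ be weights with $\sum_xc_x\le s$. Suppose that, for every subset $A$ of a part, $t|_A$ is readable and*
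$$\varphi(t|_A)\le E+\sum_{x\in A}c_x.$$
*Then $t$ is a sum of at most $2r+s$ trades with disjoint supports, each having support of size at most $2h$ and price at most $1400E$.*

### 4.3 Removing the dependence on the number of decisions

We first extend the Kalton–Roberts theorem [KR83] from sets to larger alphabets, using their concentrator method. Given an alphabet at each of finitely many positions, a *word* assigns letters to some of the positions.

**Lemma 4 (Stability).** *Suppose all alphabets have size at most $m$. Let $F$ be a real function on words with $F(\emptyset)=0$ and $|F(a\sqcup b)-F(a)-F(b)|\le1$ whenever $a,b$ have disjoint domains. Then some function $\psi(a)=\sum_{x\in\operatorname{dom}a}\psi_x(a_x)$ satisfies*
$$|F-\psi|\le\kappa(m):=172\log(2m).$$

The logarithm is necessary, by the entropy example underlying Ribe's construction [Rib79]. Take $m$ positions and $m$ letters. Let $F(a)$ be $|\operatorname{dom}a|/m$ times the entropy of the letter frequencies of $a$. This satisfies the hypothesis. It equals $0$ on the $m$ constant words and $\log m$ on the $m$ rows of a Latin square, while every additive $\psi$ has the same average on these two families.

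The next two lemmas let us get past this obstruction. The first aligns a utility with a given scale, and the second produces a finer scale.

**Lemma 5 (Change of units).** *Let $J\subseteq I$ meet at most one class. Refine the cells on $J$ in any way, and let $\mathcal T$ be the set of trades on $J$ that are admissible in the refinement. Suppose all trades in $\mathcal T$ are readable, and $u(t)\le0$ implies $P(t)\le1$ on $\mathcal T$. Then for some $\lambda\in\mathbb R$,*
$$|\varphi(t)-\lambda u(t)|\le E_0:=3+4\kappa(2)\qquad(t\in\mathcal T).$$

**Lemma 6 (Refinement).** *Let $|I|\le k$, let $P$ be a price on a frame with at most $m$ cells per context, and let $L\ge1$ be an integer. Suppose some cell has more than $L$ decisions. Then we can delete one or two contexts, and refine the others to at most $mL^2$ cells each, so that the new frame has a price $P'$ with*
$$P'(t)\le L\quad\Longrightarrow\quad P(t)\le1.$$

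**Proposition 1.** *There is a universal integer $C_0\ge1$ with the following property. Let $|I|\le k$, and let $P$ be a price on a frame on $I$ with at most $m$ cells per context. Then there is a utility $u$ such that every admissible trade with $u(t)\le0$ has $P(t)\le C_0\log(2m)$.*

The bound depends on the number of cells and not on their sizes.

*Proof.* We use induction on $|I|$, simultaneously for all frames, prices and values of $m$. The case $I=\emptyset$ is trivial. Put $L=2mC_0^2$ and $m'=mL^2$. Then
$$
\log(2m')\le(3+4\log C_0)\log(2m), \tag{3}
$$
so $C_0\log(2m')\le L$ if $C_0$ is large.

*Small changes.* We claim that there are $I'\subseteq I$ with $|I\setminus I'|\le2$, a refined frame on $I'$ with at most $m'$ cells per context, and a utility $u'$, such that
$$
u'(t)\le0\ \Longrightarrow\ P(t)\le1\qquad\text{for all }t\text{ admissible in the refinement.} \tag{4}
$$
If all cells have at most $L$ decisions, take $I'=I$, refine to singletons, and put $u'=0$. Otherwise apply Lemma 6, and then apply the induction hypothesis to $P'$. It gives $u'$ such that $u'(t)\le0$ implies $P'(t)\le C_0\log(2m')\le L$. This proves (4).

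*Large changes.* Apply Lemma 1(b) to the original frame with $q=4$ and $h=|I|$. Let $J$ be the intersection of one part with $I'$. By (4) and Lemma 5, some multiple $\lambda u'$ is within $E_0$ of $\varphi$ on the refined trades on $J$.

Choose a representative in every original cell and in every refined cell. Let $\pi$ and $\pi'$ map a decision to the representatives of its original and refined cells. For a word $a$ on $J$ whose letters are refined representatives, put $F(a):=\varphi(a-\pi a)$. By Lemmas 2(a) and 4, $F$ is within $\kappa(m')$ of an additive function $\psi$. For $x\in J$, define
$$
u(x,y):=\psi_x(\pi'y)+\lambda\big(u'(x,y)-u'(x,\pi'y)\big).
$$
If $a-b$ is admissible on $J$, then $\pi a=\pi b$, and
$$
a-b=(a-\pi'a)+(\pi'a-\pi a)+(\pi b-\pi'b)+(\pi'b-b).
$$
Three applications of Lemma 2(a) give
$$
|\varphi(a-b)-u(a-b)|\le E:=3+2E_0+2\kappa(m').
$$

*Combining the parts.* Define $u$ in this way on each of the at most eight parts, and put $u=0$ on $I\setminus I'$. Let $t$ be admissible with $u(t)\le0$. Apply Lemma 3 to $t|_{I'}$ with $s=0$ and $c_x=u(t_x)$, noting that $|c_x|\le E+1$. Together with (P2) and (P3), this gives
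$$
P(t)\le2+16\cdot1400E\le c\log(2m'),
$$
where $c$ is a constant independent of $C_0$. By (3), the induction closes if $C_0\ge c(3+4\log C_0)$. This holds for large $C_0$. ∎

**Lemma 7 (Linearization).** *Let $7h\le k$. Take one cell per context, the price $P=P_V/C_0$, and any ruler. Let $J\subseteq I$ have size at most $h$ and meet at most one class, and suppose all trades on $J$ are readable. Then some utility $u$ satisfies $|\varphi(t)-u(t)|\le E_0$ for all trades $t$ on $J$.*

*Proof.* Apply Proposition 1 to the restriction of $P_V$ to $J$, with $m=1$. The resulting utility satisfies the hypothesis of Lemma 5 for $P$. ∎

### 4.4 Proof of Theorem 1

Put $C_1:=1400E_0C_0$ and $h=\lfloor k/14\rfloor$. The conclusion always holds with $W=\mathcal X$ and $u=0$, by improving one context at a time. By choosing $C$ large, we may therefore assume that $h\ge C_1$ and that $q:=\lceil N/h\rceil$ satisfies $4qC_1<N$. Note that $q\ge4$.

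Let $W=V$ consist of the $4qC_1=O(N/k)$ contexts of largest range. Take $I=\mathcal X\setminus V$, with one cell per context, and $P=P_V/C_0$. Lemma 1(b) gives a ruler and at most $2q$ parts. Define $u$ on each part by Lemma 7, and put $u=0$ on $W$. This construction uses only the answers of $\mathcal O_k$.

Suppose $U(g;u)\ge U(f;u)$, and let $t=(f-g)|_I$. Apply Lemma 3 with $c_x=u(t_x)$, $E=E_0$ and $s=0$. It splits $t$ into at most $4q$ disjoint trades $t_i$ with $P_V(t_i)\le C_1$. Choose disjoint sets $T_i\subseteq V$ with $|T_i|=P_V(t_i)$. By (2),
$$t_i\le\sum_{x\in T_i}r_x.$$

Start from $f^{W-}$. For each $i$ in turn, replace $f$ by $g$ on the support of $t_i$, and at the same time raise the decisions on $T_i$ from worst to best. Each step changes at most $3h\le k$ contexts and is a weak improvement. Finally, raise the unused contexts of $W$ one at a time. We arrive at $g^{W+}$, and transitivity completes the proof. ∎

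### 4.5 A matching lower bound

The lower bound in [BBDS21] arises because the oracle cannot distinguish two utilities. The following obstruction persists even when the entire preference is known.

**Theorem 2.** *Let $N\ge64k$ be divisible by $4$, and let $\mathcal Y=\{0,1\}$. There is a complete $k$-rational expert such that, for every $u$, some $f,g$ satisfy*
$$U(g;u)\ge U(f;u)\quad\text{and}\quad\mathsf{gap}(g,f)\ge\frac1{192k}.$$

*Proof.* Split $\mathcal X$ into sets $A$ and $B$ of size $H=N/2$. If $f$ has $a$ ones in $A$ and $b$ ones in $B$, let the expert rank it by
$$
G(f):=a+b+\frac{a^2}{4kH}.
$$
A change of at most $k$ decisions alters the last term by at most $1/2$, in the direction of the change in $a$. The comparison is thus decided by the change in $a+b$, with ties decided by the change in $a$. Hence the expert is $k$-rational.

Let $f_1$ and $f_2$ be the indicators of $A$ and $B$. Let $g_1$ have $H/2$ ones in $A$ and $H/2+\lfloor H/(8k)\rfloor$ ones in $B$, and let $g_2=1-g_1$. Then
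$$
G(f_1)-G(g_1)\ge\frac H{16k},\qquad G(f_2)-G(g_2)\ge\frac H{16k}-1.
$$
Both bounds are at least $N/(64k)$.

For every $u$, we have $U(f_1;u)+U(f_2;u)=U(g_1;u)+U(g_2;u)$. So $U(g_i;u)\ge U(f_i;u)$ for some $i$. One decision changes $G$ by at most $3/2$. Therefore $g_i^{W+}\succeq f_i^{W-}$ requires $3|W|\ge N/(64k)$. ∎

## 5 Query-efficient learning

Theorem 1 may use every answer of the oracle. We now show that a small sample suffices when the population is large.

Fix an integer $1\le h\le k/14$ and $\delta\in(0,1/2)$. Put $Q=h|\mathcal Y|$ and $D=270C_1+1$. Let $M$ be the least multiple of $Q$ exceeding $cQ^2\log(Q/\delta)$, where $c$ is a large universal constant.

We rank moves at distinct contexts by comparing them, and break ties by a fixed order on contexts. This ranking is transitive on any three distinct contexts. All samples are independent and uniform, and all sorting is in decreasing order. If $h\le D$, or if a context occurs twice in one sample, the algorithm returns $\hat u=0$.

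> **Algorithm 1: Calibrate**
>
> 1. Sample $M$ contexts and sort their ranges. The ranges in positions $DM/h+1,\dots,DM/h+4h$ form a ruler with four classes. Call a context *ordinary* if its range ranks below the whole ruler.
> 2. Define the *item* $e(x,y)$ as the move $y-\bot_x$ if $x$ is ordinary, and as the null move at $x$ otherwise. Sample $M$ pairs $(x,y)$, sort their items, and cut the list into $Q$ equal groups. Let $p_\ell$ be the last item of group $\ell$, and let $K_\ell$ be the sum of its first $h$ items.
> 3. If $K_\ell\le0$, put $a_\ell=0$. Otherwise find a reading $a_\ell\in[0,1]$ of $K_\ell$ by bisection. Put $w_\ell=\min(a_1,\dots,a_\ell)$.
> 4. For $x$ outside the second sample, define the *band* $\ell(x,y)$ as one plus the number of items among $p_1,\dots,p_{Q-1}$ that rank above $e(x,y)$.
>
> **Output:** $\hat u(x,y)=w_{\ell(x,y)}/w_1$ if $w_1>0$ and $x$ is ordinary and outside the second sample. Otherwise $\hat u(x,y)=0$.

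Steps 1–3 use $O(M(|\mathcal Y|+\log M))$ queries of order at most two, and $O(Q\log2h)$ queries of order at most $2h$. Bands are computed only when needed. One evaluation of $\hat u$ takes $O(|\mathcal Y|+\log Q)$ queries of order at most two.

**Theorem 3 (Elicitation).** *There is a universal constant $C''$ such that the following holds for every $k$-rational expert with $N\ge2M^2/\delta$. With probability at least $1-\delta$, Calibrate returns $\hat u:\mathcal X\times\mathcal Y\to[0,1]$ such that, for all $f,g$,*
$$
U(g;\hat u)\ge U(f;\hat u)-\frac1h\quad\Longrightarrow\quad\mathsf{gap}(g,f)\le\frac{C''}h.
$$

The proof is in Appendix C. Calibration does not depend on the decision class, and the guarantee covers all decision functions, including those found by optimizing $\hat u$.

**Corollary 2 (Plug-in estimator).** *In the setting of Theorem 3, let $\hat f$ maximize $\sum_{i\le n}\hat u(x_i,f(x_i))$ over $f\in\mathcal F$, using $n\ge2h^2\ln(2|\mathcal F|/\delta)$ fresh contexts. Then $\mathsf{err}(\hat f,\mathcal F)\le C''/h$ with probability at least $1-2\delta$. For $h=\lfloor k/14\rfloor$, this is $O(1/k)$.*

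*Proof.* Condition on $\hat u$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the empirical average of every $f\in\mathcal F$ is within $1/(2h)$ of $U(f;\hat u)$. Now apply Theorem 3. ∎

Since $\hat u$ is a fixed bounded function after conditioning, a VC or Rademacher bound can replace the union bound.

## Appendix A: Other related work

**Exact representation.** The theorems of von Neumann and Morgenstern [vNM53], Savage [Sav54], Debreu [Deb60] and Gorman [Gor68] use a rich space of alternatives. Algebraic versions use solvability instead [KLST71]. On finite sets, exact representation is characterized by an infinite family of cancellation conditions [KPS59, Sco64], and the implications between separability conditions that hold on a continuum can fail [BHK05]. Theorem 1 shows that independence on $k$ coordinates alone gives an approximate representation, and Theorem 2 shows that its error is optimal.

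**Approximate representation.** Narens [Nar74] studies finite structures that approximate infinite ones. Suppes [Sup06] obtains approximate measurement from a postulated standard scale. Our ruler is modeled on such scales and on Savage's almost uniform partitions, but it is constructed from the preference. Chambers and Echenique [CE25] relax the independence axiom for continuous preferences on all lotteries. Their error bounds grow with the number of outcomes. Corollary 1 concerns a different relaxation, with exact axioms on a finite grid, and has no such dependence. Our error measure is analogous to envy-freeness up to a bounded number of goods [Bud11].

**Nearly additive functions.** Lemma 4 with one-letter alphabets is the theorem of Kalton and Roberts [KR83], up to the constant. Our proof uses their recombination of sets along a concentrator [Pin73]. It also uses the duality step of Chierichetti, Das, Dasgupta and Kumar [CDDK15]. Feige, Feldman and Talgam-Cohen [FFT17] combine these two tools and apply the concentrator to sparse collections, as we do. Lemma 8 below is a variant of Bondy's result on triangles in strongly connected multipartite tournaments [Bon76].

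## Appendix B: Deferred proofs from Section 4

### B.1 Two preliminary facts

Comparisons between moves at two contexts can form cycles, so a largest move need not exist. The following lemma is a substitute.

**Lemma 8.** *Consider a finite nonempty set of objects, each located at a context. Let $\lhd$ be an asymmetric relation between objects at different contexts that is transitive on every triple at three different contexts. Then there is an object $o$ such that all objects $o'$ with $o\lhd o'$, if there are any, lie at a single context.*

*Proof.* Otherwise there is an infinite sequence $o_1\lhd o_2\lhd\cdots$ in which any three consecutive objects lie at different contexts. We claim that $o_a\lhd o_b$ whenever $a<b$ and their contexts differ.

This is clear for $b-a\le2$. For $b-a\ge3$, one of $o_{a+1},o_{a+2}$ lies at a context different from those of both $o_a$ and $o_b$. Induction on $b-a$ and transitivity prove the claim.

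By finiteness, $o_a=o_b$ for some $a<b$. Then $o_{a+1}\lhd o_b=o_a$, contradicting asymmetry. ∎

Next, consider a ruler and coefficients $v_s\in\{-1,0,1\}$. Within the width of the price,
$$
P\Big(\sum_sv_se_s\Big)\le\max_{p\ge0}\sum_{s\le p}v_s. \tag{5}
$$
To see this, scan the indices and match each $+1$ to an earlier unmatched $-1$ whenever possible. Matched pairs and unmatched negative moves have price zero. The number of unmatched positive moves equals the right side of (5).

The coefficients of $B_j(\alpha)$ up to index $p$ sum to within $2$ of $\alpha p/q$. Hence, for $d\le4$ distinct classes,
$$
\alpha_1+\dots+\alpha_d\le0\quad\Longrightarrow\quad P\big(B_{j_1}(\alpha_1)+\dots+B_{j_d}(\alpha_d)\big)\le2d. \tag{6}
$$

### B.2 Proof of Lemma 1

(a) If $t\ge B_j(1)$, then $1$ is a reading. If $t\le B_j(-1)$, then $-1$ is a reading. Otherwise, bisection finds consecutive multiples $\alpha^-<\alpha$ of $1/h$ with
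$$B_j(\alpha^-)\le t\le B_j(\alpha).$$
The bisection only maintains these two inequalities, so it needs no monotonicity. The prefix sums of $B_j(\alpha)-B_j(\alpha^-)$ are at most $1$. By (5) and (P2), $\alpha$ is a reading.

(b) Apply Lemma 8 to the nonnegative admissible moves, including a null move at each context, with the relation $<$. It gives a move $e_1$ and a group of at most two contexts, including that of $e_1$, such that $e_1$ is at least every admissible move outside the group. Remove the group and repeat. This produces a ruler $e_1,e_2,\dots$ in which $e_s$ is at least every admissible move in later groups. Each class has size at most $h$.

For each class $j$, form two parts. One consists of the contexts of its ruler moves, and the other of the remaining contexts in their groups. A trade $t$ within either part has at most one move in each group $s\equiv j$. Unless $s=1$, pair that move with $e_{s-1}$. This shows that $P(\pm t-B_{j-1}(1))\le1$, and (a) applies. ∎

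### B.3 Proof of Lemma 2

By (6), changing the class used for a reading costs at most $4$. Thus, for every class $j$ that $t$ does not meet,
$$
P\big(\pm(t-B_j(\alpha(t)))\big)\le5. \tag{7}
$$
Write $\alpha=\alpha(t)$ and $\alpha'=\alpha(t')$. Every use of (P2) below involves at most $6h$ contexts.

(a) Put $\alpha''=\alpha(t+t')$. Choose three classes $j_1,j_2,j_3$ met by neither trade, and a fourth class $j_4$. By (7) and (P2), the trade
$$v=B_{j_1}(\alpha)+B_{j_2}(\alpha')-B_{j_3}(\alpha'')$$
satisfies $P(\pm v)\le15$. Let $\gamma=|\alpha+\alpha'-\alpha''|$. Comparing with $v$ or $-v$ through (6) gives
$$P\big(B_{j_4}(\min(\gamma,1))\big)\le8+15.$$
Hence $\min(\gamma,1)\le\tau$. Since $\gamma\le3$, we get $\gamma\le3\tau$.

(b) Choose classes $j_1,j_2$ met by neither trade, and two further classes $j_3,j_4$. Put $v=B_{j_1}(\alpha)+B_{j_2}(\alpha')$ and $\gamma=\max(0,\alpha+\alpha')$. By (7), $P(v)\le11$. By (6), $P(B_{j_3}(\min(\gamma,1)))\le17$. Hence $\gamma\le2\tau$.

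(c) We first show that
$$
P(B_j(\beta))\le31(1+2\beta/\tau)\qquad(0\le\beta\le1). \tag{8}
$$
Choose $\beta_0>\tau/2$ from the set defining $\tau$. By (6), $P(B_{j'}(\beta_0))\le27$ for every class $j'$. For $\beta>0$, deal the moves of $B_j(\beta)$ cyclically into $\lceil\beta/\beta_0\rceil$ piles. Each pile has at most $\beta_0p/q+2$ moves up to index $p$. By (5), its difference with $B_{j'}(\beta_0)$ has price at most $4$ for $j'\ne j$. So each pile has price at most $31$, which proves (8).

With the notation of (b), inequalities (7), (6) and (8) now give
$$
P(t+t')\le10+P(v)\le18+P(B_{j_3}(\gamma/2))+P(B_{j_4}(\gamma/2))\le80+62\gamma/\tau.
$$
This implies (c). ∎

### B.4 Proof of Lemma 3

Call $\sum_{x\in A}c_x$ the weight of $A$, and put $b=2E$.

While two remaining parts have weights of strictly opposite signs, take the one with smaller absolute weight. Add elements of the other, one at a time, until the total reaches or crosses zero. Remove the resulting piece, whose weight lies in $[-b,b]$. Each step exhausts a part. If there are $r_1\le r$ steps, then at most $r-r_1$ parts remain, with total weight at most $s+r_1b$.

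If all remaining weights are nonpositive, keep these parts as pieces. Otherwise all are nonnegative. While a part has weight greater than $2b$, cut off a subset with weight in $[b,2b]$. The remainder has positive weight, so there are at most $s/b+r_1$ cuts.

In total there are at most $2r+s$ pieces. Each lies within two parts and has weight at most $4E$. The values of $\varphi$ on its two portions therefore sum to at most $6E$. Lemma 2(c) bounds its price by $200(1+6E)\le1400E$. ∎

### B.5 Proof of Lemma 4

Subtract a best uniform additive approximation from $F$, and put $\Delta=\max|F|$. Assume $\Delta>0$.

*Duality.* Encode each word by the indicator vector of its position–letter pairs. The origin lies in the convex hull of the vectors of words with $F=\Delta$ and the negatives of the vectors of words with $F=-\Delta$. Otherwise a separating functional would improve the approximation. The convex coefficients may be taken rational. Complete each of the two groups of coefficients to a probability distribution by adding the empty word. We obtain rational distributions $\mu,\nu$ with the same marginal at every position and
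$$
\mathbb E_\mu F-\mathbb E_\nu F=\Delta.
$$

*Sparse words.* We claim that if a random word $z$ has a rational distribution and uses each position with probability at most $1/300$, then
$$
|\mathbb EF(z)|\le\Delta/4+5. \tag{9}
$$
Represent $z$ by a list of $T$ equally likely words, with $4\mid T$. Join each entry of the list to three independent uniform choices among $T/4$ outputs. The probability that some $s\le T/300$ entries have fewer than $s$ neighbors is at most
$$
\sum_{1\le s\le T/300}\binom Ts\binom{T/4}s\Big(\frac{4s}T\Big)^{3s}\le\sum_{s\ge1}\Big(\frac{16e^2}{300}\Big)^s<1.
$$
Fix a graph for which this does not happen. For each position, Hall's theorem matches the entries using that position to distinct outputs. Send their letters along this matching. Each entry splits into three pieces, and the pieces arriving at an output have disjoint domains. Splitting changes the sum of the values of $F$ by at most $2T$, and merging at the outputs changes it by at most $3T$. The $T/4$ output words each have $|F|\le\Delta$. This proves (9).

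*Equal letter counts.* Let $p$ specify a distribution on letters and the blank at each position. Let $\Phi(p)$ be the expectation of $F$ when positions are drawn independently from $p$. Draw independent words from $p$ and $p'$, and exchange their entries on a uniformly random set of positions. Both new words have the product law with marginals $(p+p')/2$, and the sum of the two values of $F$ changes by at most $4$. Thus
$$
\Big|\Phi\Big(\frac{p+p'}2\Big)-\frac{\Phi(p)+\Phi(p')}2\Big|\le2.
$$
By induction, if $R$ is a power of two, the average of $F$ over any $R$ words is within $2\log R$ of $\Phi$ at their empirical marginals. So two lists of $R$ words with the same letter counts at every position have averages within $4\log R$.

*Conclusion.* Let $R$ be the power of two in $[180000m,360000m)$. Draw $R$ words from $\mu$ and $R$ words from $\nu$, all independently. At each position, delete surplus occurrences of each letter, by a fixed rule, until the two lists have equal counts. If the letters at that position have probabilities $p_a$, the expected number of deletions is at most
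$$
\sum_a\sqrt{2Rp_a}\le\sqrt{2mR}\le R/300.
$$
Hence (9) applies to the deleted portion of a uniformly random entry of either list. Separating the kept and deleted portions costs at most $1$ per word. Therefore
$$
\Delta\le4\log R+2+2(\Delta/4+5).
$$
It follows that $\Delta\le8\log R+24\le\kappa(m)$. ∎

### B.6 Proof of Lemma 5

Put $\kappa=\kappa(2)$. Let $K\subset\mathbb R^2$ be the convex hull of the points $(u(t),\varphi(t))$ for $t\in\mathcal T$. It is symmetric about the origin. Its highest point $(0,\eta)$ on the vertical axis lies on its boundary. So it is a convex combination of the points of two trades $t,t'$, with weights $\theta$ and $1-\theta$.

Apply Lemma 4 to $\varphi$ with the alphabets $\{t_x,t'_x\}$. The resulting $\psi$ has absolute value at most $1+\kappa$ on each letter. Over $(\theta_x)\in[0,1]^J$, maximize
$$
\sum_x\big[\theta_x\psi(t_x)+(1-\theta_x)\psi(t'_x)\big]\quad\text{subject to}\quad\sum_x\big[\theta_xu(t_x)+(1-\theta_x)u(t'_x)\big]\le0.
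$$
The constant vector $\theta$ is feasible and has value at least $\eta-\kappa$. An optimal vertex has at most one fractional coordinate. Round it in a direction that preserves the constraint. This gives $t''\in\mathcal T$ with $u(t'')\le0$ and
$$\varphi(t'')\ge\eta-2\kappa-2(1+\kappa).$$
By the hypothesis and Lemma 2(b), $\varphi(t'')\le1$. Hence $\eta\le E_0$.

If $u$ vanishes on $\mathcal T$, take $\lambda=0$. Otherwise $0$ is interior to the horizontal projection of $K$, so the upper boundary of $K$ has a supporting line of finite slope $\lambda$ at $(0,\eta)$. In both cases $\varphi\le\lambda u+E_0$ on $\mathcal T$. Symmetry gives the lower bound. ∎

### B.7 Proof of Lemma 6

A *chain* is a sequence of distinct decisions $z_0,\dots,z_L$ in one cell whose *steps* $z_a-z_{a-1}$ are nonnegative. A chain exists by hypothesis. For chains at different contexts, write $Z\lhd Z'$ if some step of $Z$ is strictly smaller than every step of $Z'$. This relation is asymmetric, and it is transitive on three different contexts.

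By Lemma 8, there are a chain $Z=(z_0,\dots,z_L)$ and a set of at most two contexts, including that of $Z$, outside which no chain $Z'$ satisfies $Z\lhd Z'$. Delete these contexts.

Fix a remaining cell and list its decisions in increasing order. For a step $c$ of $Z$, cut the list greedily into intervals. A new interval starts at the first decision $y$ with $y-y_0>c$, where $y_0$ starts the current interval. There are at most $L$ intervals, since otherwise $L+1$ consecutive starting points would form a chain whose steps all exceed $c$. Every move within an interval is at most $c$.

Take the common refinement over the $L$ steps. It divides the cell into at most $L^2$ new cells, and every move within a new cell is at most every step of $Z$.

For a trade $t$ admissible in the new frame, let $P'(t)$ be the least integer $d\ge0$ such that
$$
t\le z_{a+d}-z_a\qquad\text{for all }0\le a\le L-d.
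$$
The condition is vacuous for $d>L$. Properties (P1) and (P3) are immediate. For (P2), let $t=b-b'$ and $t'=b'-b''$ have prices $d$ and $d'$. For $0\le a\le L-d-d'$,
$$
(b,z_a)\preceq(b',z_{a+d})\preceq(b'',z_{a+d+d'}),
$$
so $P'(t+t')\le d+d'$.

Finally, suppose $P'(t)=d\le L$. Then $t\le e:=z_d-z_0$, and $e$ is admissible in the original frame. Therefore $P(t)\le P(t-e)+P(e)\le1$. ∎

### B.8 Proof of Corollary 1

Take $N=k$ and rank decision functions by their empirical lotteries. This expert is $k$-rational and invariant under permutations of the contexts. All contexts share best and worst decisions $\top\succ\bot$. Take $C'=4C+4$. We may assume $k\ge C'$, since otherwise the claim is vacuous.

Take $W,u$ from Theorem 1 and put $w=|W|\le C$. By completeness, the theorem says that $f^{W-}\succ g^{W+}$ implies $U(f;u)>U(g;u)$. This property survives averaging $u$ over the permutations of $\mathcal X\setminus W$. So we may take $u(x,y)=v(y)$ outside $W$. Taking $f\equiv\top$ and $g\equiv\bot$ shows that $v$ is not constant, because $k>2w$. Rescale it to have minimum $0$ and maximum $1$.

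Suppose $\sum_x[v(f(x))-v(g(x))]\ge2w+4$. Sort the summands and deal the contexts alternately into two halves. The two totals differ by at most $2$, so each is at least $w+1$.

Let $t$ be the restriction of $f-g$ to either half. By symmetry, we may relocate $t$ outside $W$ and append $w+1$ moves $\bot-\top$ at further contexts outside $W$. There is room because $k\ge4w+4$. The resulting trade has nonnegative utility. By Theorem 1, it becomes nonnegative for the expert after we append the $w$ moves $\top-\bot$ on $W$.

A move $\bot-\top$ together with a move $\top-\bot$ at another context is an indifference, by symmetry. Canceling $w$ such pairs gives $t\ge\top-\bot>0$. Both halves are thus strict improvements, so $f\succ g$. ∎

## Appendix C: Deferred proofs from Section 5

### C.1 Proof of Theorem 3

We may assume $h>D$, since $\mathsf{gap}\le1$ always holds.

**The samples are representative.** With probability at least $1-\delta/2$, neither sample contains a context twice. Condition on one sampled object, apply Hoeffding's inequality to the other $M-1$, and take a union bound. With probability at least $1-\delta$ overall, every sampled object then has the following property: its position divided by $M$ is within $1/(8Q)$ of the fraction of the population that ranks above it. Assume that this holds.

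Let $V$ be the set of contexts whose ranges rank above the whole ruler. Then $|V|\ge(D-1)N/h$, and at most $(D+2)N/h$ contexts are not ordinary. There are $N|\mathcal Y|$ items, indexed by pairs $(x,y)$, and $M/N\le1/(8Q)$. So each band contains between $N/(2h)$ and $2N/h$ items. In particular, each band has items at no fewer than $N/(2Q)\ge2h^2$ different contexts.

Use the price $P_V/C_0$ on $\mathcal X\setminus V$ and the sampled ruler. Every trade on at most $h$ ordinary contexts lies between $B_1(-1)$ and $B_1(1)$, so it is readable. Choose the readings so that $\alpha(K_\ell)=a_\ell$. Put $\Lambda=1/(3\tau)$, and put $w_\ell=0$ for $\ell>Q$. Lemma 2(a,b) gives
$$
\Lambda w_1=\varphi(K_1)\le2h. \tag{10}
$$

Let $W$ consist of the non-ordinary contexts, the contexts of the second sample, and the contexts with an item in band 1 or 2. Then $|W|\le(D+7)N/h$.

**Readings of short trades.** Let $A$ be a sum of at most $h$ items at distinct contexts outside $W$, and write $\ell(e)$ for the band of an item $e$. We claim that
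$$
\frac\Lambda h\sum_{e\in A}w_{\ell(e)+2}-4E_0\ \le\ \varphi(A)\ \le\ \frac\Lambda h\sum_{e\in A}w_{\ell(e)-2}+4E_0. \tag{11}
$$

For the upper bound, form an $h\times h$ array. Give each $e\in A$ a column and fill it with $h$ items from band $\ell(e)-1$. Choose all these items at distinct contexts, also distinct from those of $A$. This is possible by the size of the bands. Leave any other columns empty.

Each of the $h$ cyclic diagonals, viewed as a trade, is at least $A$. The column of $e$ is at most $K_{\ell'}$ for every $\ell'\le\ell(e)-2$. By Lemma 2(b),
$$
\varphi(A)\le\varphi(\text{diagonal})+1,\qquad\varphi(\text{column of }e)\le\Lambda w_{\ell(e)-2}+1. \tag{12}
$$

Now regard each row as a single new context. A decision there applies at most one item of the row, and leaves the other ordinary contexts of the row at their worst decisions. Keep the ruler contexts and $V$, and fix all remaining decisions.

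Changing one new decision changes at most two old ones. The induced expert is therefore rational for comparisons of order $\lfloor k/2\rfloor\ge7h$. Each move at a new context is at most each ruler move, so all trades on the $h$ new contexts are readable. The prices of ruler trades, and hence $\tau$, are unchanged. We may also keep the readings already chosen for the columns and diagonals.

Lemma 7 now gives an additive function that is within $E_0$ of $\varphi$ on every column and every diagonal. Its sum over the diagonals equals its sum over the columns. Averaging (12) over the diagonals therefore yields
$$
\varphi(A)\le1+E_0+\frac1h\sum_{e\in A}\big(\Lambda w_{\ell(e)-2}+1+E_0\big).
$$
This proves the upper bound in (11).

For the lower bound, fill the column of $e$ from band $\ell(e)+1$ if $\ell(e)\le Q-2$, and leave it empty otherwise. Every diagonal is then at most $A$, and each filled column is at least $K_{\ell(e)+2}$. Since $a_\ell\ge w_\ell$, the same argument with the inequalities reversed proves the claim.

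**Long trades.** Suppose $U(g;\hat u)\ge U(f;\hat u)-1/h$. Let $t$ be the restriction of $f-g$ to $\mathcal X\setminus W$. For $x\notin W$, put
$$
c_x:=\frac\Lambda h\big(w_{\ell(x,f(x))-2}-w_{\ell(x,g(x))+2}\big).
$$
By (10), $|c_x|\le2$. Write $f-g=(f-\bot)+(\bot-g)$. Lemma 2(a) and (11) show that, for every set $S$ of at most $h$ contexts outside $W$,
$$
\varphi(t|_S)\le9E_0+\sum_{x\in S}c_x.
$$

At most $4N/h$ contexts of $W$ have $\hat u(x,\cdot)\not\equiv0$. Hence
$$\sum_{x\notin W}\big[\hat u(x,f(x))-\hat u(x,g(x))\big]\le5N/h.$$
The sequence $w_\ell$ is nonincreasing and each band has at most $2N/h$ items. By telescoping, each of the two shifts of index in $c_x$ increases the sum of the bracketed terms by at most $4w_1N/h$. With (10), this gives
$$
\sum_{x\notin W}c_x\le\frac{\Lambda w_1}h\cdot\frac{13N}h\le\frac{26N}h.
$$

Divide $\mathcal X\setminus W$ into at most $2N/h$ parts of size at most $h$. Apply Lemma 3 with $E=9E_0$. Its proof is unchanged if the parts include contexts where $t$ is null. It splits $t$ into at most $30N/h$ disjoint trades, each with $P_V\le9C_1\le h$.

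Since $|V|\ge270C_1N/h$, these trades can be compensated by disjoint subsets of $V$. The sequence of improvements from Section 4.4 then gives $g^{W+}\succeq f^{W-}$. The theorem follows with $C''=D+7$. ∎
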